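# Strong Approximations for Thompson Sampling in the Small Gap Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Glynn showed that Thompson sampling has a weak diffusion limit when the gaps between arm means are of order $\sqrt\gamma$ and the horizon is of order $1/\gamma$. We strengthen this to a pathwise approximation with an optimal exponent. If the rescaled reward sums are within $\delta$ of a Brownian motion, then the allocations are within $O_{\mathbb P}(\delta+\gamma^{1/2-\eta})$ of an explicit functional of that Brownian motion, for every $\eta>0$. No function of the rewards achieves an exponent above $1/2$. For iid rewards with all moments, the regret over $n$ periods, which is of order $\sqrt n$, is reproduced up to $O_{\mathbb P}(n^\eta)$. The approximation allows dependence across arms and over time, and it covers exponential family and bootstrap samplers. For two arms, we also prove pathwise convergence with fixed priors and no warm start.

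## 1. Introduction

A multi-armed bandit algorithm repeatedly chooses one of $K$ arms and observes only the reward of the chosen arm. Its regret after $n$ periods is $\mathrm{Reg}(n)=\sum_kN_k(n)(\max_l\mu_l-\mu_k)$, where $N_k(n)$ counts the plays of arm $k$ and $\mu_k$ is its mean. A randomized algorithm inherits randomness from the rewards and also from its own draws. Bounds on expected regret do not reveal how these two sources shape a single run.

We study this question for Thompson sampling (TS), which plays the arm with the largest posterior draw (Thompson 1933). In the small gap regime, the means differ by order $\sqrt\gamma$ and the horizon is of order $1/\gamma$. Fan and Glynn (2021), abbreviated FG, prove that the rescaled allocation process $U^\gamma$ converges weakly to a solution of the stochastic ordinary differential equation (ODE)
$$\dot U_k=p_k\big(U,B_1(U_1),\dots,B_K(U_K)\big),\qquad k=1,\dots,K,$$
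where $B$ is the Brownian limit of the reward sums. Their theorems give no rate. They require independent arms, together with iid rewards or a conditional central limit theorem. They also smooth the start of the experiment, using a concentrated prior or a warm start.

Our contributions are the following.

1) **A strong approximation with the optimal exponent.** Theorem 1 bounds the uniform distance from $U^\gamma$ to the solution driven by a given $B$. The bound is the error in the inputs plus $\gamma^{1/2-\eta}$. Theorem 2 shows that no function of the rewards predicts the allocations to within $\gamma^{1/2+\eta}$. The main difficulty is that the algorithm's own noise, of size $\sqrt\gamma$, enters the argument of a Brownian path. A stability estimate in the uniform norm therefore gives only the exponent $1/4$.

2) **A quantitative algorithmic invariance principle under weaker assumptions.** For Gaussian and exponential family TS, a functional central limit theorem for the rewards is sufficient for convergence. The arms may be correlated and the likelihood may be mis-specified. The bootstrap sampler needs, in addition, convergent sample variances (Corollary 1 and Theorem 3). For iid rewards with $q>2$ moments, all these algorithms have regret within $O_{\mathbb P}(n^{1/q})$ of the diffusion approximation (Corollary 2). Weak convergence gives only $o_{\mathbb P}(\sqrt n)$.

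3) **Removal of the initial smoothing for two arms.** Theorem 4 shows that the singular equation started at the origin has exactly one solution for almost every Brownian path. TS with fixed priors, including ordinary Beta–Bernoulli TS, converges to this solution in probability. We do not obtain a rate in this case, and we do not prove the statement for $K\ge3$.

Section 2 gives the model, and Section 3 the strong approximation and its optimality. Section 4 treats particular algorithms and the cold start. Proofs are in Section 5, with supporting estimates in Appendices A and B.

### 1.1. Related Work

The closest results are Theorems 1, 2 and 4–6 of FG and the independent work of Kuang and Wager (2024). Both establish convergence in law. Kuang and Wager also construct the limit of the one-armed diffusion as the prior becomes flat.

Han (2026) treats a generalized Gaussian TS with fixed means, any number of arms, and no warm start. He proves that the allocation among tied optimal arms converges in law to the invariant law of a stochastic differential equation (SDE). Our Theorem 4 is limited to two arms. On the other hand, it is pathwise, and it allows local gaps, dependent rewards and exponential family posteriors. We know of no earlier rate for these diffusion limits of TS.

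**Additional Related Work.** Kalvit and Zeevi (2021) obtain a diffusion limit for an upper confidence bound algorithm. Ba et al. (2026) obtain Poisson limits for bandits with rare successes.

Combining time changes with strong approximation of the inputs goes back to Kurtz (1978). Kurtz (2014, Example 3.8) points out the difficulty of pathwise uniqueness when there are several Brownian clocks. Pathwise solvability is only a tool here. We need it with correlated components and a forcing term, so we include a proof.

Several of our techniques are borrowed. Comparing an approximate solution with a flow follows Shaposhnikov's (2016) treatment of Davie (2007). Lemma 5 is a standard rough path estimate (Lyons 1998), proved by the method of Davie (2008). Controlling integrals along curves through thin triangles is an idea used by Chandra et al. (2022). The waiting time bound in Section 5.3 adapts a device of Agrawal and Goyal (2017).

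## 2. Model and Preliminaries

**Bandit Problems and Reward Feedback.** Fix $K\ge2$. In the system indexed by $\gamma$, the $i$-th play of arm $k$ yields $X_k^\gamma(i)$. This is the reward stack model of FG. For iid rewards and independent arms, it has the same law as their random table model. Let $I^\gamma(j)$ be the unit vector of the arm played in period $j$, and put $N^\gamma(j)=\sum_{i\le j}I^\gamma(i)$.

**Function Spaces and Notation.** We write $|\cdot|$ for the maximum norm, $\|f\|_T=\sup_{t\le T}|f(t)|$, and $[f]_\alpha$ for the $\alpha$-Hölder seminorm. Composition is componentwise: $x\circ u=(x_k(u_k))_k$. The notation $X^\gamma=O_{\mathbb P}(Y^\gamma)$ means $\lim_{A\to\infty}\limsup_{\gamma\downarrow0}\mathbb P(|X^\gamma|>AY^\gamma)=0$.

**Small Gap Regime.** Let $\mu_k^\gamma=\mu_*+\sqrt\gamma\,d_k^\gamma$, and define
$$Z_k^\gamma(v)=\sqrt\gamma\sum_{i\le v/\gamma}\big(X_k^\gamma(i)-\mu_k^\gamma\big).$$

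**Assumption 1.** As $\gamma\downarrow0$, we have $d^\gamma\to d$ and $Z^\gamma\Rightarrow B$ in $D_K[0,\infty)$, where $B$ is a Brownian motion with an arbitrary covariance matrix $\Sigma$.

This holds throughout. Both small gap assumptions of FG imply it, with $\Sigma$ diagonal.

A *coupling* is a probability space carrying $B$ and the rewards of all systems, with the algorithm's randomization independent of them. Let $\mathcal G_j$ be generated by $B$, all the rewards, and $I^\gamma(1),\dots,I^\gamma(j)$. The algorithm's selection probabilities are then $\pi^\gamma(j)=\mathbb E[I^\gamma(j+1)\mid\mathcal G_j]$.

**Key Processes.** Put $U^\gamma(t)=\gamma N^\gamma(\lfloor t/\gamma\rfloor)$ and $\Delta^\gamma_k=\max_ld_l^\gamma-d_k^\gamma$, with limit $\Delta_k$. Then
$$\sqrt\gamma\,\mathrm{Reg}^\gamma(\lfloor t/\gamma\rfloor)=\Delta^\gamma\cdot U^\gamma(t).\tag{1}$$

## 3. Derivations of Strong Approximations

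Fix $c_1,\dots,c_K>0$ and $b\ge0$. With independent standard Gaussians $\mathcal N_l$, let
$$p_k(u,s)=\mathbb P\Big(k=\arg\max_l\Big\{\frac{s_l+u_ld_l}{u_l+b}+\frac{c_l\,\mathcal N_l}{\sqrt{u_l+b}}\Big\}\Big).\tag{2}$$
These functions are smooth and positive where all $u_l+b>0$, and they sum to one. Theorems 1 and 2 use no other property of $p$.

We consider the two initializations of FG:

- **Concentrated priors.** Here $b>0$ and $t_0=0$.
- **Warm start.** Here $b=0$ and $t_0=\epsilon>0$. The first $\lfloor\epsilon/\gamma\rfloor$ arms are drawn independently from a fixed positive probability vector $\pi^0$.

The approximating process is given by $U(0)=0$, by $U(t)=\pi^0t$ on $[0,t_0]$ under a warm start, and by
$$U(t)=U(t_0)+\int_{t_0}^tp\big(U(v),B\circ U(v)\big)\,dv,\qquad t\ge t_0.\tag{3}$$
Lemmas 1 and 4 below show that (3) almost surely has exactly one solution. For diagonal $\Sigma$, this solution is therefore the limit process of FG.

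### 3.1. Pathwise Approximation

Fix $T>t_0$. We measure the error in the inputs by
$$e^\gamma=\max_{\lfloor t_0/\gamma\rfloor\le j\le T/\gamma}\big|\pi^\gamma(j)-p\big(U^\gamma(j\gamma),Z^\gamma\circ U^\gamma(j\gamma)\big)\big|,$$
$$\delta^\gamma=\|Z^\gamma-B\|_T+e^\gamma+|d^\gamma-d|.$$

To see what rate to expect, let $V$ and $M$ be the linear interpolations of
$$V(j\gamma)=U^\gamma(j\gamma),\qquad M(j\gamma)=\gamma\sum_{i<j}\big(I^\gamma(i+1)-\pi^\gamma(i)\big).$$
Then
$$\dot V(t)=\pi^\gamma(\lfloor t/\gamma\rfloor)+\dot M(t)\approx p\big(V(t),B\circ V(t)\big)+\dot M(t),\tag{4}$$
and the martingale $M$ has size $\sqrt\gamma$.

Replacing $V$ by $V-M$ removes the forcing, but changes $B\circ V$ by about $\gamma^{1/4}$. We avoid this loss by splitting $M$ at a time scale near $\sqrt\gamma$. Its faster oscillations have almost no effect on time integrals of $B\circ V$. Its slower part is regular enough to be built into the flow of (3).

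**Theorem 1 (Strong Approximation).** *In any coupling with $\delta^\gamma\to0$ in probability, and for every $\eta>0$,*
$$\|U^\gamma-U\|_T+\sup_{t\le T}\big|\sqrt\gamma\,\mathrm{Reg}^\gamma(\lfloor t/\gamma\rfloor)-\Delta\cdot U(t)\big|=O_{\mathbb P}\big(\delta^\gamma+\gamma^{1/2-\eta}\big).$$

**Corollary 1.** *If $e^\gamma\to0$ in probability for every $T$, then $(U^\gamma,Z^\gamma\circ U^\gamma,Z^\gamma)\Rightarrow(U,B\circ U,B)$ in $D_{3K}[0,\infty)$.*

### 3.2. Optimality of the Exponent

The next result limits every approximation built from the rewards, whether or not it is a diffusion.

**Theorem 2.** *Let $\eta\in(0,1/4)$, and suppose $\delta^\gamma=O_{\mathbb P}(\gamma^{1/2-\eta/4})$. Let $w^\gamma\to w$ be deterministic vectors, where the coordinates of $w$ are not all equal. Then, for any $\mathcal G_0$-measurable random variables $R^\gamma$,*
$$\mathbb P\big(|w^\gamma\cdot U^\gamma(T)-R^\gamma|\le\gamma^{1/2+\eta}\big)\to0.$$

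If the $d_k$ are not all equal, the choice $w^\gamma=\Delta^\gamma$ gives the same conclusion for the rescaled regret. Theorem 2 concerns pathwise approximation. It makes no claim about distances between laws.

## 4. Further Insights from Strong Approximations

### 4.1. Algorithmic Invariance Principle with Rates

An *exponential family (EF) Thompson sampler* updates each arm using a likelihood $\exp(\theta x-\Lambda(\theta))$ and a fixed proper prior on the mean. We assume the following:

- The value $\mu_*$ is interior to the range of means.
- Near $\mu_*$, the prior has a positive continuous density.

Let $c_k^2$ be the variance of arm $k$'s model at mean $\mu_*$. The actual rewards need not follow the model. If a posterior is improper, the draw may be arbitrary.

The *bootstrap sampler* plays the arm with the largest mean of one non-parametric resample, with ties broken arbitrarily. Let $\hat\sigma^2_{k,n}$ be the empirical variance of the first $n$ rewards of arm $k$. With $a=\epsilon\min_k\pi_k^0/2$, put
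$$s^\gamma=\max_k\max_{a/\gamma\le n\le T/\gamma}|\hat\sigma_{k,n}-c_k|.$$

**Theorem 3.**

*(a) Gaussian TS with likelihood variances $c_k^2$ and priors $N(\mu_*,\gamma c_k^2/b)$ has $e^\gamma=O_{\mathbb P}(|d^\gamma-d|)$.*

*(b) An EF Thompson sampler with a warm start has $e^\gamma\to0$ in probability. If the prior densities are Lipschitz near $\mu_*$, then $e^\gamma=O_{\mathbb P}(\sqrt\gamma+|d^\gamma-d|)$.*

*(c) If $s^\gamma\to0$ in probability, the bootstrap sampler with a warm start has $e^\gamma=O_{\mathbb P}(\|Z^\gamma-B\|_T+s^\gamma+|d^\gamma-d|)$.*

Together with Corollary 1, this contains Theorems 1, 2 and 4–6 of FG. Their SDE formulations follow through their Theorem 3.

**Corollary 2.** *Suppose the arms are independent with iid rewards, and $\sup_\gamma\mathbb E|X_k^\gamma(1)|^q<\infty$ for some $q>2$. Suppose $d^\gamma=d+O(\sqrt\gamma)$, and that the reward standard deviations are $\sigma_k+O(\sqrt\gamma)$ with $\sigma_k>0$. Consider any sampler of Theorem 3, with Lipschitz densities in (b) and $c_k=\sigma_k$ in (c). Then there is a coupling in which $\delta^\gamma$ and $\|U^\gamma-U\|_T$ are $O_{\mathbb P}(\gamma^{1/2-1/q})$, and*
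$$\sup_{t\le T}\big|\mathrm{Reg}^\gamma(\lfloor t/\gamma\rfloor)-\gamma^{-1/2}\Delta\cdot U(t)\big|=O_{\mathbb P}(\gamma^{-1/q}).$$

When all moments are bounded, Corollary 2 and Theorem 2 apply for every small $\eta$. If the $d_k$ are not all equal, the rewards thus determine the regret over $n$ periods to within $n^\eta$, but not to within $n^{-\eta}$.

### 4.2. Two Arms Without a Warm Start

Now let $b=0$, and run an EF Thompson sampler from the first period. The function $p$ is singular at the origin, and the earliest rewards could starve an arm. We impose two conditions to rule out starvation.

**(C1)** For some $q>2$ and $C$, and for all $k,\gamma,N$,
$$\mathbb E\max_{n\le N}\Big|\sum_{i\le n}(X_k^\gamma(i)-\mu_k^\gamma)\Big|^q\le CN^{q/2}.$$

**(C2)** For some $C$, after any $n$ possible observations of an arm, the likelihood ratio of any mean in the prior's support against $\mu_*$ is at most $e^{C\zeta^2}$. Here $\zeta=n^{-1/2}\sum_{i\le n}(X(i)-\mu_*)$.

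Condition (C1) holds for iid rewards with uniformly bounded $q$-th moments. Condition (C2) holds for Gaussian likelihoods. It holds for Bernoulli likelihoods with rewards in $[0,1]$ and for Poisson likelihoods with non-negative rewards, since relative entropy is bounded by the $\chi^2$ divergence. By strong convexity of $\Lambda$ on compact sets, it also holds for any family when the prior is compactly supported inside the range of means, as FG assume.

**Theorem 4 (Cold Start).** *Let $K=2$ and $b=0$, and let $\Sigma$ be positive definite.*

*(i) Almost surely, there is exactly one continuous $U$ with $U(0)=0$ such that $U(t)\in(0,\infty)^2$ and $\dot U=p(U,B\circ U)$ for all $t>0$.*

*(ii) Under (C1) and (C2), an EF Thompson sampler without a warm start satisfies $\|U^\gamma-U\|_T\to0$ in probability, in every coupling with $\|Z^\gamma-B\|_T\to0$ in probability. In particular, the weak convergence in Corollary 1 holds.*

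## 5. Proofs for Main Results

### 5.1. Proofs for the Strong Approximation

We first state the deterministic estimates and deduce the theorems from them. Their proofs follow afterwards.

We use the inequality of Young (1936). If $\alpha+\beta>1$ and $r_0\in[s,t]$, then
$$\Big|\int_s^t(f(r)-f(r_0))\,dg(r)\Big|\le C[f]_\alpha[g]_\beta(t-s)^{\alpha+\beta}.\tag{5}$$

**Definition 1.** A continuous path $x:[0,\infty)\to\mathbb R^K$ is *regular* if there are smooth paths $x^n\to x$, converging locally uniformly, with the following property. For each rational $\alpha\in(3/7,1/2)$ and all $R,H<\infty$, there is $C$ such that, for all $n,k,l$, we have $[x^n]_\alpha\le C$ on $[0,R]$ and
$$\Big|\int_s^t\big(x_k^n(u_k(r))-x_k^n(u_k(s))\big)\,dx_l^n(u_l(r))\Big|\le C(t-s)^{2\alpha}.\tag{6}$$
Here (6) must hold for every $C^1$ curve $u:[s,t]\to[0,R]^K$ with $t-s\le1$, $0<\dot u_k\le2$ for all $k$, and $[\dot u]_\alpha\le H$.

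By Lemma 4 in Appendix B, $B$ is almost surely regular.

Fix a regular $x$, a rational $\alpha\in(3/7,1/2)$, and $\beta\in(1-\alpha,1)$. Put $F(u)=p(u,x\circ u)$ and $F^n(u)=p(u,x^n\circ u)$. A *box* is a set $Q=[a,R]^K$ with $a\ge0$ and $a+b>0$. Constants may depend on $x,\alpha,\beta,T,Q$, but not on $n$. All trajectories below move forward at speed at most $2$, so they stay in a fixed larger box. We apply the estimates on that larger box when needed.

For smooth $m$, let $\varphi^{n,m}_{s,t}$ be the flow of $\dot u=F^n(u)+\dot m(t)$.

**Lemma 1.** *There are $L,w_0>0$ such that the following hold.*

*(i) Suppose $\|\dot m\|_T\le w_0$ and $[\dot m]_\beta\le1$. Trajectories starting from $u\in Q$ have speeds in $(0,2]$. For $s\le r,r'\le t\le T$, the Jacobians $J_{r,t}=D\varphi_{r,t}^{n,m}(\varphi^{n,m}_{s,r}(u))$ satisfy*
$$|J_{r,t}|\le L,\qquad |J_{r,t}-J_{r',t}|\le L|r-r'|^\alpha.$$

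*(ii) The equation $\dot u=F(u)$ has a unique solution $\varphi_t(u)$ from each $u\in Q$. For $t\le T$, the map $\varphi_t$ is $L$-Lipschitz on $Q$, and $|\varphi_t(u)-\varphi^{n,0}_{0,t}(u)|\le Lt\sup|F^n-F|$, with the supremum taken over the larger box.*

**Proposition 1.** *There are $C,\kappa_0>0$ with the following property. Let $\tau\le T$. Let $V:[0,\tau]\to Q$ and $M$ be Lipschitz, with $0\le\dot V_k\le1$ and $M(0)=0$. Suppose $0<\kappa\le\kappa_0$ and*
$$[M]_\beta\le\kappa,\qquad|\dot V-F(V)-\dot M|\le\delta\quad\text{a.e.}$$
*Then*
$$|V(t)-\varphi_t(V(0))-M(t)|\le Ct(\delta+\kappa^{2\alpha})\quad\text{for }C\kappa\le t\le\tau,\tag{7}$$
$$|V(t)-\varphi_t(V(0))|\le C(\delta+\kappa^{2\alpha})\quad\text{for }0\le t\le\tau.\tag{8}$$

**Proof of Theorem 1.** Take $x=B$, and take $V,M$ from (4). Apply Azuma's inequality and a union bound over pairs of grid points. With probability tending to one,
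$$|M(t)-M(s)|\le3\sqrt\gamma\log(1/\gamma)\sqrt{t-s}\quad\text{for all }s<t\le T.$$
Since $M$ is also $1$-Lipschitz, interpolation gives
$$[M]_\beta\le\kappa:=\big(3\sqrt\gamma\log(1/\gamma)\big)^{2-2\beta}.\tag{9}$$
Choose $\alpha$ and $\beta$ so close to $1/2$ that $\gamma^\alpha+\kappa^{2\alpha}\le\gamma^{1/2-\eta}$ for small $\gamma$.

Let $Q=[a,T+1]^K$, with $a=0$ for concentrated priors and $a=\epsilon\min_k\pi_k^0/2$ for a warm start. Let $E^\gamma$ be the event that (9) holds, $\|Z^\gamma-B\|_T\le1$, and $U^\gamma(t_0)\in Q$. Then $\mathbb P(E^\gamma)\to1$.

On $E^\gamma$, the function $p$ is Lipschitz on the relevant compact set and $F$ is $\alpha$-Hölder. Hence, on $[t_0,T]$,
$$|\dot V-F(V)-\dot M|\le e^\gamma+C\|Z^\gamma-B\|_T+C\gamma^\alpha.\tag{10}$$
Proposition 1, started at time $t_0$, now gives
$$\sup_{t_0\le t\le T}|V(t)-\varphi_{t-t_0}(V(t_0))|\le C(\delta^\gamma+\gamma^{1/2-\eta}).\tag{11}$$

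On $[0,t_0]$, we have $V-U=M+O(\gamma)$, which is $O(\kappa)$. By Lemma 1(ii), and since $\|V-U^\gamma\|_T\le\gamma$,
$$\|U^\gamma-U\|_T\le C(\delta^\gamma+\gamma^{1/2-\eta})\quad\text{on }E^\gamma.$$
Both $C$ and the required smallness of $\gamma$ depend only on the path $B$. Along any sequence $\gamma\downarrow0$, the ratio of $\|U^\gamma-U\|_T$ to $\delta^\gamma+\gamma^{1/2-\eta}$, restricted to $E^\gamma$, is therefore almost surely bounded. This proves the bound for $U^\gamma$. The bound for regret follows from (1). ∎

**Proof of Corollary 1.** Along any sequence $\gamma\downarrow0$, Skorohod's representation theorem gives a coupling with $\|Z^\gamma-B\|_T\to0$ for all $T$. The law of $e^\gamma$ does not depend on the coupling. Apply Theorem 1 and the continuity of $B$. ∎

**Proof of Theorem 2.** Put $t=\gamma\lfloor T/\gamma\rfloor$, $h=\gamma\lceil\gamma^{\eta-1}\rceil$ and $s=t-h$. Apply (7) on $[s,t]$, using (9) and (10) with $\eta/4$ in place of $\eta$. Since $h\sim\gamma^\eta\gg\kappa$,
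$$U^\gamma(T)=\varphi_h(V(s))+M(t)-M(s)+O_{\mathbb P}(\gamma^{1/2+3\eta/4}).\tag{12}$$
The first term is $\mathcal G_{s/\gamma}$-measurable.

By Theorem 1, $\pi^\gamma(j)\to\bar p:=F(U(T))$ in probability, uniformly for $s\le j\gamma\le t$. The variable
$$v=\sum_k\bar p_kw_k^2-\Big(\sum_k\bar p_kw_k\Big)^2$$
is positive and $\mathcal G_0$-measurable. Consider
$$S=w^\gamma\cdot(M(t)-M(s))/\sqrt{\gamma hv}.$$
It is a sum of $h/\gamma$ martingale differences $\xi_i$, each bounded by $C\sqrt{\gamma/(hv)}$. Its predictable variation $\langle S\rangle$ is at most $C/v$ and tends to one in probability.

Haeusler (1988) bounds the Kolmogorov distance from such a sum to $N(0,1)$ by
$$C\Big(\sum_i\mathbb E\xi_i^4+\mathbb E|\langle S\rangle-1|^2\Big)^{1/5}.$$
Apply this conditionally on $\mathcal G_{s/\gamma}$. The conditional Kolmogorov distance then tends to zero in probability.

Both $\gamma^{1/2+\eta}$ and the error in (12) are negligible relative to $\sqrt{\gamma hv}\sim\gamma^{1/2+\eta/2}\sqrt v$. So, for any $\varepsilon>0$ and outside an event of vanishing probability, the event in the theorem confines $S$ to a $\mathcal G_{s/\gamma}$-measurable interval of length $\varepsilon$. Its limiting probability is at most $\varepsilon$. ∎

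**Proof of Lemma 1.** Let $\mathcal K$ be a compact convex set containing $(u,x^n\circ u)$ for all $n$ and all $u$ in the larger box, chosen inside the domain of $p$. Take $w_0=\frac12\min_{\mathcal K}\min_kp_k$. The speeds then lie in $[w_0,3/2]$.

Along a trajectory, put $S=x^n\circ u$ and $Y=(u,S,\dot m)$. The $\alpha$-Hölder seminorms of $Y$ and of $\dot u=p(u,S)+\dot m$ are bounded uniformly. The iterated integrals of two coordinates of $S$ are $O((t-s)^{2\alpha})$, by (6). Those involving a coordinate of $u$ or $\dot m$ satisfy the same bound, by (5).

The variational equation is $\dot J=DF^n(u)J$. Since $dS_l=\dot x^n_l(u_l)\,du_l$ and $du_l=(p_l+\dot m_l)\,dt$,
$$DF^n(u)_{kl}\,dt=\frac{\partial_{u_l}p_k\,du_l+\partial_{s_l}p_k\,dS_l}{p_l+\dot m_l}.$$
The equation thus has the form $dJ=\sum_iA_i(Y)J\,dY^i$, with fixed smooth coefficients on $\mathcal K\times[-w_0,w_0]^K$. Lemma 5 gives $|J_{r,t}|\le C$ and $|J_{r,r'}-\mathrm{Id}|\le C(r'-r)^\alpha$. The identity $J_{r,t}=J_{r',t}J_{r,r'}$ completes the proof of (i).

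For (ii), a solution $W$ exists by Peano's theorem. Differentiating $r\mapsto\varphi^{n,0}_{r,t}(W(r))$ gives
$$|W(t)-\varphi_{0,t}^{n,0}(W(0))|\le L\int_0^t|F(W(r))-F^n(W(r))|\,dr.$$
Every solution is therefore the limit of the same sequence of $L$-Lipschitz flows. ∎

By uniqueness and the Arzelà–Ascoli theorem, the solutions driven by any fixed sequence of mollifications of $B$ converge to $U$. In particular, $U$ is a measurable function of $B$.

The next lemma shows that, over a short block, the forcing matters almost only through its endpoint.

**Lemma 2.** *Let $\ell\le1$. Let $W:[0,\ell]\to Q$ and $M$ be Lipschitz, with $W(0)=y$, $M(0)=0$ and $0\le\dot W_k\le2$. Suppose $[M]_\beta\le C_0\ell$ and $|\dot W-F(W)-\dot M|\le\delta$. Then*
$$W(\ell)=\Psi_\ell(y)+M(\ell)+O(\ell^{1+2\alpha}+\delta\ell),$$
*where $\Psi_\ell(y)$ depends only on $x$, $y$ and $\ell$. The implied constant may also depend on $C_0$.*

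**Proof.** Put $v=F(y)$ and $g_l(z)=x_l(z)-x_l(y_l)$. By Taylor's theorem,
$$F(W(r))=v+\sum_l\partial_{s_l}p(y,x\circ y)\,g_l(W_l(r))+O(\ell^{2\alpha}).\tag{13}$$
In particular,
$$v_l\,dr=dW_l-dM_l+O(\ell^\alpha+\delta)\,dr,\qquad W_l(\ell)=y_l+\ell v_l+O(\ell^{1+\alpha}+\delta\ell).$$
Multiply the first relation by $g_l(W_l)=O(\ell^\alpha)$ and integrate. The integral against $dM_l$ is $O(\ell^{1+\alpha+\beta})$, by (5). Hence
$$v_l\int_0^\ell g_l(W_l)\,dr=\int_{y_l}^{W_l(\ell)}g_l(z)\,dz+O(\ell^{1+2\alpha}+\delta\ell).$$
By the second relation, the upper limit can be replaced by $y_l+\ell v_l$ at an error of the same order. Each $v_l$ is bounded below. Integrating (13) therefore proves the lemma, with
$$\Psi_\ell(y)=y+\ell v+\sum_l\frac{\partial_{s_l}p(y,x\circ y)}{v_l}\int_{y_l}^{y_l+\ell v_l}g_l(z)\,dz.\qquad∎$$

**Proof of Proposition 1.** Let $C_1\ge1$ be a constant chosen below, and fix $t\ge C_1\kappa$. Divide $[0,t]$ into equal blocks of length $\ell\in[C_1\kappa,2C_1\kappa]$, with endpoints $t_i$.

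*Step 1: smoothing the forcing.* Fix a smooth function $\chi$ on $[0,1]$ that equals $0$ near $0$ and $1$ near $1$. On the $i$-th block, set
$$m(r)=M(t_i)+\big(M(t_{i+1})-M(t_i)\big)\,\chi\big((r-t_i)/\ell\big).$$
Then $m=M$ at the endpoints. Also $|\dot m|\le C\kappa\ell^{\beta-1}$ and $|\ddot m|\le C\kappa\ell^{\beta-2}$. It follows that
$$[m]_\beta\le C\kappa,\qquad[\dot m]_\beta\le C\kappa/\ell,\qquad|\dot m|\le C\kappa^\beta,$$
with $C$ depending only on $\chi$ and $\beta$. Choose $C_1$ large and then $\kappa_0$ small, so that $\ell\le1$ and Lemma 1(i) applies to $\lambda m$ for all $\lambda\in[0,1]$. Choose $n$ with $\sup|F^n-F|\le\kappa$.

*Step 2: removing the fast oscillations.* On each block, apply Lemma 2 both to $V$ and to the trajectory of $\varphi^{n,m}$ started from $V(t_i)$. The two forcings have the same increment over the block, so
$$|V(t_{i+1})-\varphi^{n,m}_{t_i,t_{i+1}}(V(t_i))|\le C\ell(\delta+\kappa^{2\alpha}).$$
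The maps $\varphi^{n,m}_{t_{i+1},t}$ are $L$-Lipschitz. Telescoping over the $t/\ell$ blocks gives
$$|V(t)-\varphi^{n,m}_{0,t}(V(0))|\le Ct(\delta+\kappa^{2\alpha}).\tag{14}$$

*Step 3: removing the slow part.* Let $J^\lambda_{r,t}$ be the Jacobian along the trajectory with forcing $\lambda m$. By variation of constants, Lemma 1(i) and (5),
$$\partial_\lambda\varphi^{n,\lambda m}_{0,t}(V(0))=\int_0^tJ^\lambda_{r,t}\,dm(r)=M(t)+O(\kappa t^{\alpha+\beta}).$$
Integrate over $\lambda\in[0,1]$, and combine the result with (14) and Lemma 1(ii). Since $\alpha+\beta>1$, this proves (7).

For $t\ge C_1\kappa$, the bound (8) follows because $|M(t)|\le\kappa T^\beta$. For smaller $t$, it follows from the bounds on the speeds. ∎

### 5.2. Proofs for the Algorithmic Invariance Principle

**Proof of Theorem 3.** In (a), the selection probabilities are exactly (2) with $d^\gamma$ in place of $d$. The claim follows from smoothness in $d$.

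For (b) and (c), consider independent draws for the $K$ arms. Given all the other draws, the event that arm $k$ is strictly largest restricts any one draw to a half-line. The same is true of the event that it is weakly largest. Now replace the laws of the draws by Gaussian laws, one at a time. Under any tie-breaking rule, the selection probabilities change by at most the sum of the Kolmogorov distances.

With probability tending to one, every arm has a sample size $n$ with $u=\gamma n\in[a,T]$ throughout the periods considered. The statistics
$$\zeta=n^{-1/2}\sum_{i\le n}(X_k^\gamma(i)-\mu_*)=\frac{Z_k^\gamma(u)+ud_k^\gamma}{\sqrt u}$$
are bounded in probability, uniformly over this range. It suffices to compare the law of $\sqrt n(\text{draw}-\mu_*)$ with $N(\zeta,c_k^2)$. For (b), this is Lemma 3(i) in Appendix A.

For (c), the Berry–Esseen theorem bounds the Kolmogorov distance to $N(\zeta,\hat\sigma_{k,n}^2)$ by
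$$C\max_{i\le n}|X_k^\gamma(i)-\mu_k^\gamma|\big/(\sqrt n\,\hat\sigma_{k,n}).$$
Since $B$ is continuous, every jump of $Z^\gamma$ on $[0,T]$ is at most $2\|Z^\gamma-B\|_T$. The bound is therefore $O_{\mathbb P}(\|Z^\gamma-B\|_T)$. Replacing $\hat\sigma_{k,n}$ by $c_k$ costs $O_{\mathbb P}(s^\gamma)$. ∎

**Proof of Corollary 2.** We use a theorem of Sakhanenko (1985); see also Shao (1995). Independent centered variables $\xi_i$ can be coupled with independent centered Gaussians $\xi_i'$ of the same variances so that
$$\mathbb E\max_{n\le N}\Big|\sum_{i\le n}(\xi_i-\xi_i')\Big|^q\le C_q\sum_{i\le N}\mathbb E|\xi_i|^q.$$
Apply this to each arm, realizing the Gaussians as rescaled increments of $B_k$. For each $\gamma$, generate the rewards from their conditional law given the same $B$. The variance mismatch and the oscillation of $B$ between grid points cost $O_{\mathbb P}(\sqrt{\gamma\log(1/\gamma)})$. Thus $\|Z^\gamma-B\|_T=O_{\mathbb P}(\gamma^{1/2-1/q})$.

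For the bootstrap, apply the von Bahr–Esseen and Doob inequalities with exponent $\min(q/2,2)$ to the centered squared rewards. This gives $s^\gamma=O_{\mathbb P}(\gamma^{\min(1-2/q,\,1/2)})$, which is at least as small. Now use Theorem 3, followed by Theorem 1 with $\eta=1/q$. ∎

### 5.3. Proofs for the Cold Start

**Proof of Theorem 4(i).** The equation with drift $d$ is the equation with drift $0$ driven by $B(v)+dv$. On each bounded interval, this path has a law equivalent to that of $B$, by the Cameron–Martin theorem. So we may take $d=0$.

Write $U(t)=(y(t),t-y(t))$. The equation becomes $\dot y=f(t,y)$ on $\{0<y<t\}$, where
$$f(t,y)=\Phi(z),\qquad z=\frac{B_1(u_1)/u_1-B_2(u_2)/u_2}{\sqrt{c_1^2/u_1+c_2^2/u_2}},\qquad u=(y,t-y).$$
By Lemma 1, solutions from interior points are unique forward in time. The usual scalar comparison principle therefore applies.

*Step 1: extremal solutions.* For $t\le T$, the law of the iterated logarithm gives
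$$z^2\le C\log\log\big(e^eT/\min_ku_k\big),$$
with $C$ random and finite. Both $\Phi(z)$ and $\Phi(-z)$ are consequently at least $c\sqrt{\min_ku_k}$, for some random $c>0$. Every solution started at an interior point at time $r$ thus satisfies
$$\min_kU_k(t)\ge c^2(t-r)^2/4,\qquad r\le t\le T.\tag{15}$$

Let $y_r^+$ and $y_r^-$ be the supremum and infimum of all solutions started at time $r$. They are monotone limits of solutions, and by (15) they are solutions on $(r,\infty)$. As $r\downarrow0$, $y_r^+$ decreases and $y_r^-$ increases. By (15) again, their limits $y^+$ and $y^-$ are solutions from the origin. Every solution from the origin lies between them. Using rational starting points shows that $y^\pm$ are measurable.

*Step 2: long-run averages.* We have
$$y^\pm(\lambda t;B)=\lambda\,y^\pm\big(t;\lambda^{-1/2}B(\lambda\,\cdot)\big).$$
Brownian scaling is ergodic. So, almost surely,
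$$\frac1R\int_0^Re^{-r}y^\pm(e^r)\,dr\to a^\pm:=\mathbb E\,y^\pm(1)\qquad(R\to\infty).\tag{16}$$

*Step 3: the averages agree.* Add $n\min(v,1)$ to $B_1(v)$. Let $f_n$ be the resulting field, and let $\tilde y_n$ be its minimal solution from the origin. The shifted path has a law equivalent to that of $B$ on all of $[0,\infty)$. Hence, almost surely, every $\tilde y_n$ has long-run average $a^-$ in the sense of (16).

We have $f_n\ge f$, so $\tilde y_n\ge y^-$. Also $f_n\to1$ uniformly on compact subsets of $\{0<y<t\}$.

Choose $t_1\in(0,1-y^+(1))$. Suppose $\tilde y_n\le y^+$ throughout $[t_1,1]$. Its graph then lies in a fixed compact subset of $\{0<y<t\}$. For large $n$, this gives
$$\tilde y_n(1)\ge(1-t_1)(1-o(1))>y^+(1),$$
a contradiction. So for large $n$, the solution $\tilde y_n$ exceeds $y^+$ at some time. By comparison, it remains at least $y^+$ afterwards. Therefore $a^-\ge a^+$.

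Since $y^-(1)\le y^+(1)$, the two are equal almost surely. Scaling and continuity give $y^-=y^+$ at all times. ∎

**Proof of Theorem 4(ii).** We first show that, for each $r\in(0,T)$,
$$\lim_{a\downarrow0}\limsup_{\gamma\downarrow0}\mathbb P\big(\min_kU_k^\gamma(r)<a\big)=0.\tag{17}$$

Put $j=\lfloor r/\gamma\rfloor$ and $\zeta_k(n)=n^{-1/2}\sum_{i\le n}(X_k^\gamma(i)-\mu_*)$. For $n\le j$, centering at $\mu_*$ instead of $\mu_k^\gamma$ changes $\zeta_k(n)$ by $O(1)$. Fix $\theta\in(2/q,1)$. Apply (C1) and Markov's inequality on each range $2^{-i-1}j<n\le2^{-i}j$, and sum over $i$. With probability at least $1-CA^{-q/2}$,
$$\zeta_k(n)^2\le A\big(1+\log_2(j/n)\big)^\theta\quad\text{for }1\le n\le j,\ k=1,2.\tag{18}$$

Condition on $\mathcal G_0$, and suppose (18) holds. By Lemma 3(i), there is $A'$, depending on $A$, with the following property for small $\gamma$. Whenever arm 2 has between $j/4$ and $j$ observations, its draw is at most $\mu_*+A'/\sqrt j$ with probability at least $1/2$.

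Let $P_n$ be the probability that arm 1's draw exceeds this level after $n\le j$ observations. Since $\theta<1$, Lemma 3(ii) and (18) give
$$P_0\ge1/C_A,\qquad P_n\ge C_A^{-1}\sqrt{n/j}\quad(n\ge1).$$

Let $\varepsilon\le1/4$. Suppose $i\in[j/2,j)$ and $N_1^\gamma(i)=n\le\varepsilon j$. Then arm 2 has at least $j/4$ observations, so arm 1 is played next with probability at least $P_n/2$. At most one such $i$ is followed by a play of arm 1. The expected number of such $i$ is therefore at most $2/P_n$.

If $N_1^\gamma(j)\le\varepsilon j$, then all $i\in[j/2,j)$ are of this kind for some $n$. By Markov's inequality,
$$\mathbb P\big(N_1^\gamma(j)\le\varepsilon j\mid\mathcal G_0\big)\le\frac Cj\sum_{n\le\varepsilon j}\frac1{P_n}\le C_A'\big(\sqrt\varepsilon+1/j\big).$$
The same holds for arm 2. Letting $\gamma\downarrow0$, then $\varepsilon\downarrow0$, then $A\to\infty$ proves (17).

On the event $\min_kU^\gamma_k(r)\ge a$, the proofs of Theorem 3(b) and of (11) apply with $r$ in place of $t_0$. Together with (17), they show that
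$$V(t)-\varphi_{t-r}(V(r))\to0\quad\text{in probability, for }r<t\le T.$$
The first coordinates of $\varphi_{t-r}(V(r))$ and $U(t)$ both lie in $[y_r^-(t),y_r^+(t)]$. By part (i), this interval shrinks to a point as $r\downarrow0$. Hence $U^\gamma(t)\to U(t)$ in probability for each $t$. The convergence is uniform on $[0,T]$ because the coordinates are monotone and $U$ is continuous. Weak convergence follows as in Corollary 1. ∎

## Appendix A. Gaussian Approximations for Posterior Distributions

Fix one arm of an EF Thompson sampler, and drop its index. The posterior depends on the data only through $n$ and $\zeta=n^{-1/2}\sum_{i\le n}(X(i)-\mu_*)$, where $\zeta=0$ if $n=0$. The following form of the Laplace approximation is deterministic.

**Lemma 3.** *(i) For each $A$, the total variation distance between the posterior law of $\sqrt n(\mu-\mu_*)$ and $N(\zeta,c^2)$ tends to zero as $n\to\infty$, uniformly in $|\zeta|\le A$. It is $O(n^{-1/2})$ if the prior density is Lipschitz near $\mu_*$.*

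*(ii) Assume (C2). For each $A'>0$, there is $C$ such that, for all large $j$ and all $0\le n\le j$, the posterior probability of $\{\mu>\mu_*+A'/\sqrt j\}$ is at least $C^{-1}e^{-C\zeta^2}$.*

**Proof.** Write $w=\mu-\mu_*$. Let $g(w)$ be the prior density near $w=0$, and let $\theta(\mu)$ be the natural parameter. The log-likelihood ratio against $\mu_*$ is
$$\mathcal L(w)=\sqrt n\,\zeta\,\vartheta(w)-n\Gamma(w),$$
where
$$\vartheta(w)=\theta(\mu)-\theta(\mu_*)=\frac w{c^2}+O(w^2),$$
$$\Gamma(w)=\Lambda(\theta(\mu))-\Lambda(\theta(\mu_*))-\mu_*\vartheta(w)=\frac{w^2}{2c^2}+O(|w|^3).$$
Choose $r>0$ so that, for $|w|\le r$,
$$|\vartheta|\le\frac{2|w|}{c^2},\qquad\frac{3w^2}{8c^2}\le\Gamma\le\frac{w^2}{c^2},\qquad\frac{g(0)}2\le g\le2g(0).$$
If $|\zeta|\le r\sqrt n/16$, then $\mathcal L(\pm r)\le-nr^2/(4c^2)$. Since $\mathcal L$ is concave in $\theta$ and $\mathcal L(0)=0$, it follows that
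$$\mathcal L(w)\le-nr^2/(4c^2)\quad\text{for }|w|\ge r.\tag{19}$$

(i) Put $y=\sqrt n\,w$ and $\mathcal L_0=(y\zeta-y^2/2)/c^2$. For $|y|\le r\sqrt n$, we have $|\mathcal L-\mathcal L_0|\le C(y^2+|y|^3)/\sqrt n$. Both functions are at most $C|y|-3y^2/(8c^2)$. Thus
$$\int_{|y|\le r\sqrt n}\big|g(y/\sqrt n)e^{\mathcal L}-g(0)e^{\mathcal L_0}\big|\,dy$$
is $o(1)$ uniformly in $|\zeta|\le A$, and it is $O(n^{-1/2})$ for Lipschitz $g$. The remaining mass is exponentially small, by (19). Normalizing proves (i).

(ii) The case $n=0$ follows from positivity of $g$. Let $n\ge1$ and $A'/\sqrt j\le r/2$. Integrating $e^{\mathcal L}$ against the prior over
$$A'/\sqrt j<w<A'/\sqrt j+r/(2\sqrt n)$$
gives at least $C^{-1}n^{-1/2}e^{-C|\zeta|}$.

It remains to bound the normalizing constant by $Cn^{-1/2}e^{C\zeta^2}$. On $|w|\le r$, this is a Gaussian integral. On $|w|>r$, use (19) if $|\zeta|\le r\sqrt n/16$. Otherwise, use (C2) together with $1\le16|\zeta|/(r\sqrt n)$. ∎

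## Appendix B. Pathwise Technical Lemmas

**Lemma 4.** *A Brownian motion with any covariance matrix is almost surely regular.*

**Proof.** Let $\rho_n$ be a smooth non-negative mollifier supported in $[0,1/n]$, and put $x^n(v)=\int\rho_n(z)B(v+z)\,dz$. Local uniform convergence and the Hölder bounds are inherited from $B$. For $k=l$, the integral in (6) is half a squared increment. So fix $k\ne l$, an integer $R\ge1$, and $\alpha$.

We have $\mathbb E[\dot x_k^n(v)\dot x_l^n(w)]=\Sigma_{kl}\chi_n(v-w)$, where $\chi_n\ge0$ has integral one. For $A\subset[0,R]^2$, let
$$\xi_n(A)=\iint_A\big(\dot x_k^n(v)\dot x^n_l(w)-\Sigma_{kl}\chi_n(v-w)\big)\,dv\,dw.$$
The Gaussian fourth moment formula gives $\mathbb E\,\xi_n(A)^2\le2\Sigma_{kk}\Sigma_{ll}|A|$, where $|A|$ denotes area. Since $\xi_n(A)$ lies in the second Wiener chaos, hypercontractivity gives $\|\xi_n(A)\|_{L^q}\le C_q|A|^{1/2}$ for every $q\ge2$.

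*Triangles.* Let $\omega_{n,i}$ be the maximum of $|\xi_n|$ over triangles of area at most $7R2^{-i}$ whose vertices lie on the grid of mesh $2^{-i}$. There are at most $C2^{6i}$ of them, so $\mathbb E\,\omega_{n,i}\le C2^{6i/q-i/2}$. Taking $q$ large shows that
$$\Omega_n=\sum_{i\ge0}2^{\alpha i}\omega_{n,i}$$
has expectation bounded in $n$. Apply Fatou's lemma to a positively weighted sum of these variables over $k,l,R,\alpha$, with weights that keep the expectation bounded. This gives a single random subsequence along which each $\Omega_n$ is bounded. We pass to that subsequence.

The signed indicators of oriented triangles satisfy, almost everywhere,
$$[a,b,c]-[a',b,c]=[a,b,a']+[a,a',c].$$
So moving one vertex by at most $2^{-i}$ in each coordinate changes a triangle by two triangles, each of area at most $R2^{-i}$.

Let $A$ be a triangle of area at most $2^{-i}$. Round its vertices down to the grids of mesh $2^{-i},2^{-i-1},\dots$. The first rounded triangle has area at most $7R2^{-i}$. Each subsequent one differs from its predecessor by six triangles counted in the corresponding $\omega_{n,m}$. Therefore
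$$|\xi_n(A)|\le6\sum_{m\ge i}\omega_{n,m}\le6\cdot2^{-\alpha i}\Omega_n.$$
Cutting large triangles into at most $R^2$ pieces, we obtain
$$|\xi_n(A)|\le C|A|^\alpha\quad\text{for all triangles }A\subset[0,R]^2.\tag{20}$$

*Curves.* The integral in (6) equals the integral of $\dot x_k^n(v)\dot x_l^n(w)$ over
$$A=\{(u_k(r'),u_l(r)):s\le r'\le r\le t\}.$$
The term $\Sigma_{kl}\chi_n$ contributes at most $2|\Sigma_{kl}|(t-s)$.

Let $A_i$ be the corresponding region when $u$ is replaced by its linear interpolation over $2^i$ equal steps. Then $A_0$ is a triangle of area at most $2(t-s)^2$, and $\mathbf 1_{A_i}\to\mathbf 1_A$ in $L^1$. The difference $\mathbf 1_{A_{i+1}}-\mathbf 1_{A_i}$ is a signed sum of $2^i$ triangles. Since $[\dot u]_\alpha\le H$, each has area at most $CH(2^{-i}(t-s))^{2+\alpha}$. By (20),
$$|\xi_n(A)|\le C(t-s)^{2\alpha}+C\sum_{i\ge0}2^i\big(2^{-i}(t-s)\big)^{\alpha(2+\alpha)}\le C(t-s)^{2\alpha}.$$
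The last step uses $\alpha(2+\alpha)>1$, which holds for $\alpha>3/7$. ∎

**Lemma 5.** *Let $\alpha\in(1/3,1/2)$, and let $Y$ be a smooth path on $[0,T]$ with values in a compact convex set. Put $Y_{st}=Y_t-Y_s$ and $\mathbb Y^{ji}_{st}=\int_s^tY^j_{sr}\,dY^i_r$. Suppose that, for $0\le t-s\le1$,*
$$|Y_{st}|\le H(t-s)^\alpha,\qquad|\mathbb Y_{st}|\le H(t-s)^{2\alpha}.$$
*Let $dJ=\sum_iA_i(Y)J\,dY^i$ with $J_0=\mathrm{Id}$. Then $\|J\|_T+[J]_\alpha$ is bounded in terms of $\alpha$, $H$, $T$, the dimensions, and the $C^2$ norms of the $A_i$.*

**Proof.** Repeated indices are summed. Put $G_i=A_i(Y)J$ and $G_{ji}=(\partial_jA_i+A_iA_j)(Y)J$, and define
$$R_{st}=J_t-J_s-G_i(s)Y^i_{st}-G_{ji}(s)\mathbb Y^{ji}_{st}.$$
On an interval of length $h\le1$, let $\bar J=\sup|J|$ and $N=\sup|R_{st}|/(t-s)^{3\alpha}$. Smoothness gives $R_{st}=O((t-s)^2)$, so $N$ is finite. From the definition of $R$,
$$|J_r-J_s|\le C(\bar J+Nh^\alpha)(r-s)^\alpha,$$
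$$|J_r-J_s-G_j(s)Y^j_{sr}|\le C(\bar J+Nh^\alpha)(r-s)^{2\alpha}.$$

Since $\mathbb Y^{ji}_{st}=\mathbb Y^{ji}_{sr}+\mathbb Y^{ji}_{rt}+Y^j_{sr}Y^i_{rt}$, we have
$$R_{st}-R_{sr}-R_{rt}=\big(G_i(r)-G_i(s)-G_{ji}(s)Y^j_{sr}\big)Y^i_{rt}+\big(G_{ji}(r)-G_{ji}(s)\big)\mathbb Y^{ji}_{rt}.$$
By Taylor's theorem and the two preceding bounds, this is at most $C(\bar J+Nh^\alpha)(t-s)^{3\alpha}$.

Bisect $[s,t]$ repeatedly. The resulting errors are summable because $3\alpha>1$. The remainders on the finest level have a vanishing sum because $R_{st}=O((t-s)^2)$. Hence $N\le C(\bar J+Nh^\alpha)$.

For $h$ below a constant, this gives $N\le C\bar J$, and so $|J_t-J_s|\le C\bar J(t-s)^\alpha$. After decreasing $h$ once more, $\bar J$ is at most twice the norm of $J$ at the left endpoint. Iterating over $\lceil T/h\rceil$ intervals completes the proof. ∎
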